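\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}

\title[Colombo's determinant by Rolle's theorem]
{A short proof of Colombo's determinant conjecture by Rolle's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 15A15; Secondary 15A03, 26C10}
\keywords{difference-power matrix, Rolle's theorem, sign alternation}

\begin{document}

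\begin{abstract}
Given distinct real numbers \(\lambda_1,\ldots,\lambda_n\), put
\[
 \Mat A_d=\bigl[(\lambda_r-\lambda_s)^d\bigr]_{r,s=1}^n .
\]
Colombo conjectured in 1928 that \(\det\Mat A_d\ne0\) whenever \(n\) is
even and \(d\ge n-1\) is an integer.  Li--Tie--Wang--Liu and Ma proved
this in 2026.  Both proofs treat odd \(d\) and quote the theory of
distance-power matrices for even \(d\).  We give one short argument for
all exponents, using nothing beyond Rolle's theorem.  A kernel vector
\(\vct c\) defines a sum \(f\) of \(n\) sine powers with \(n\) zeros
\(\theta_r\).  This forces \(d\) to be even and the products
\(c_rf'(\theta_r)\) to have one strict sign, while antisymmetry makes
their sum zero.
\end{abstract}

\maketitle
\tableofcontents

\section{Background, earlier proofs, and main results}
\label{sec:introduction}

\subsection{Colombo's question and its source}

In his communication to the 1928 International Congress, Colombo
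\cite{Colombo} considered a hyperbolic equation with data on \(n\)
characteristic lines.  The terms of degree \(d\) in a power-series
solution satisfy a linear system with matrix
\begin{equation}\label{eq:A}
 \Mat A_d=\bigl[(\lambda_r-\lambda_s)^d\bigr]_{r,s=1}^n ,
\end{equation}
where \(\lambda_1,\ldots,\lambda_n\) are the distinct real slopes of
the lines and \(0^0=1\).  He found that this matrix is singular for
\(d<n-1\) and nonsingular for \(d=n-1\).  His conjecture was that, when
\(n\) is even, it stays nonsingular for all larger \(d\).

\subsection{The known proofs and the present one}

Two proofs appeared in 2026.  For odd \(d>n-1\), Li, Tie, Wang and Liu
\cite{LTWL} attach a binary form to a kernel vector and contradict the
Sylvester--Reznick bound on its real linear factors
\cite{Sylvester,Reznick}; for \(d=n-1\) they cite Colombo.  Ma
\cite{Ma} treats odd \(d\) by determining the sign of the Pfaffian,
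using B-splines and total positivity.  For even \(d\), both papers rely
on the theorem of Dyn, Goodman and Micchelli \cite{DGM} on the matrices
\([|\lambda_r-\lambda_s|^\alpha]\).

The proof below is closest to \cite{LTWL} and starts the same way, by
counting the zeros of a power sum built from a kernel vector.  Bhatia
and Jain \cite{BhatiaJain} had used this device for Kwong matrices,
where it settles odd orders and a separate inertia argument settles even
ones.  Our zero count, Lemma~\ref{lem:extremal}, is classical in
substance.  It is the extremal case of Sylvester's rule of signs, and
induction by Rolle's theorem is the standard way to prove that rule; see
\cite[Theorems~3.1 and~3.2]{Reznick}.  We prove the case we need
directly, counting only distinct zeros.

The step that is new, as far as we know, is the use of the cancellation
\eqref{eq:cancel}.  With it, the zero count that excludes odd exponents
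excludes even ones too.  The distance-power theorem is then unnecessary,
and \(d=n-1\) needs no separate treatment.  The argument also covers odd
\(n\) with even \(d\), so we state the result in the generality of
\cite[Theorem~1.1]{Ma}.  Colombo's conjecture,
\cite[Theorem~1.1]{LTWL}, is the case of even \(n\).

\begin{theorem}[Nonsingularity]\label{thm:main}
Let \(n\ge2\) and \(d\ge n-1\) be integers, not both odd.  For any
distinct real numbers \(\lambda_1,\ldots,\lambda_n\),
\[
 \det\Mat A_d\ne0 .
\]
\end{theorem}

\begin{corollary}[Rank for every order]\label{cor:rank}
For \(n\ge2\) distinct real nodes and any integer \(d\ge0\),
\[
 \rank\Mat A_d=
 \begin{cases}
  n-1,&\text{if \(n\) and \(d\) are odd and \(d\ge n\)},\\
  \min\{n,d+1\},&\text{otherwise}.
 \end{cases}
\]
\end{corollary}

\subsection{Plan of the proof}

We replace differences of nodes by sines of differences of angles, which
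avoids zeros at infinity.  Section~\ref{sec:zeros} describes the sums of
\(n\) sine powers that have \(n\) zeros, by removing one term at a time
until two remain.  Section~\ref{sec:contradiction} shows that a kernel
vector cannot produce such a sum.  Section~\ref{sec:completion} returns
to \(\Mat A_d\).  None of the cited results is used in the proofs.

\section{Sums of sine powers and their zeros}
\label{sec:zeros}

For an integer \(d\ge1\) and real coefficients \(c_j\), consider
\begin{equation}\label{eq:f}
 f(t)=\sum_{j=1}^n c_j\sin^d(t-\theta_j),
 \qquad \theta_1<\cdots<\theta_n<\theta_1+\pi .
\end{equation}
Since \(f(t+\pi)=(-1)^df(t)\), we count zeros modulo \(\pi\).  Let
\(Z(f)\) be the number of distinct real zeros modulo \(\pi\), with
\(Z(f)=\infty\) if \(f\) vanishes identically.  A zero is
\emph{multiple} if \(f'\) also vanishes there, and \emph{simple}
otherwise.

\subsection{Removing one term}

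For \(a\in\RR\), put
\begin{equation}\label{eq:g-def}
 g_a(t)=f'(t)\sin(t-a)-d\,f(t)\cos(t-a).
\end{equation}
This is a trigonometric form of Laguerre's polar derivative.  The
subtraction formula for the sine, applied to each term, gives
\begin{equation}\label{eq:g-sum}
 g_a(t)=d\sum_{j=1}^n c_j\sin(\theta_j-a)\,\sin^{d-1}(t-\theta_j).
\end{equation}
Taking \(a=\theta_k\) therefore deletes the \(k\)-th term and lowers the
exponent by one.

\begin{lemma}[Rolle step]\label{lem:rolle}
We have \(Z(g_a)\ge Z(f)-1\).  If \(f\) has a multiple zero that is not
congruent to \(a\) modulo \(\pi\), then \(Z(g_a)\ge Z(f)\).
\end{lemma}

\begin{proof}
Count zeros in \([a,a+\pi)\).  On the open interval \((a,a+\pi)\),
\[
 \left(\frac{f(t)}{\sin^d(t-a)}\right)'=\frac{g_a(t)}{\sin^{d+1}(t-a)} .
\]
If \(z_1<\cdots<z_k\) are zeros of \(f\) in this interval, Rolle's
theorem gives a zero of \(g_a\) in each \((z_i,z_{i+1})\).  In addition,
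by \eqref{eq:g-def}, \(g_a\) vanishes at \(a\) if \(f\) does, and at
each \(z_i\) that is a multiple zero of \(f\).  Both bounds follow.
\end{proof}

\subsection{Sums with as many zeros as terms}

\begin{lemma}[Extremal sums]\label{lem:extremal}
In \eqref{eq:f}, let \(n\ge2\) and \(d\ge n-1\), and suppose that the
\(c_j\) are not all zero.  If \(Z(f)\ge n\), then
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(d-n\) is even;
\item \(c_jc_{j+1}<0\) for \(1\le j\le n-1\);
\item \(Z(f)=n\), and every zero of \(f\) is simple.
\end{enumerate}
\end{lemma}

\begin{proof}
A single nonzero term has only one zero modulo \(\pi\), so at least two
of the \(c_j\) are nonzero.  We use induction on \(n\).

Let \(n=2\).  Then \(f(\theta_1)\ne0\), and on
\((\theta_1,\theta_1+\pi)\) we have
\[
 \frac{f(t)}{\sin^d(t-\theta_1)}=c_1+c_2u(t)^d,
 \qquad
 u(t)=\frac{\sin(t-\theta_2)}{\sin(t-\theta_1)},
 \qquad
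 u'(t)=\frac{\sin(\theta_2-\theta_1)}{\sin^2(t-\theta_1)}>0 .
\]
Hence the binomial \(c_1+c_2x^d\) has at least two distinct real roots.
This requires \(d\) to be even and \(c_1c_2<0\).  The binomial then has
exactly two real roots, both simple, and (c) follows because \(u'>0\).

Let \(n\ge3\), and let \(a\) be either \(\theta_1\) or \(\theta_n\).  By
\eqref{eq:g-sum}, \(g_a\) is a sum of the form \eqref{eq:f} with \(n-1\)
terms and exponent \(d-1\).  Its coefficients are the remaining \(c_j\)
multiplied by the numbers \(d\sin(\theta_j-a)\), which are all positive
if \(a=\theta_1\) and all negative if \(a=\theta_n\).  In particular,
its coefficients are not all zero.  Lemma~\ref{lem:rolle} gives
\(Z(g_a)\ge n-1\), so the induction hypothesis applies to \(g_a\).

Part (a) follows at once.  The choice \(a=\theta_1\) gives (b) for
\(j\ge2\), and the choice \(a=\theta_n\) gives it for \(j=1\).  Finally,
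\(Z(g_a)=n-1\) for both choices.  By Lemma~\ref{lem:rolle}, \(Z(f)=n\),
and a multiple zero of \(f\) would be congruent modulo \(\pi\) to both
\(\theta_1\) and \(\theta_n\), which is impossible.
\end{proof}

\section{Kernel vectors: the sign contradiction}
\label{sec:contradiction}

In this section \(n\ge2\) and \(d\ge n-1\) are integers, not both odd,
and \(\theta_1<\cdots<\theta_n<\theta_1+\pi\).

\begin{proposition}\label{prop:sine}
The kernel of \(\Mat S_d=[\sin^d(\theta_r-\theta_s)]_{r,s=1}^n\) is
zero.
\end{proposition}

\begin{proof}
Assume that \(\Mat S_d\vct c=0\) for some nonzero \(\vct c\in\RR^n\).
The function \(f\) in \eqref{eq:f} then vanishes at
\(\theta_1,\ldots,\theta_n\), so Lemma~\ref{lem:extremal} applies.  By
(a), \(n\) and \(d\) have the same parity, so both are even.

By (b), the \(c_r\) are nonzero and alternate in sign.  By (c),
\(\theta_1,\ldots,\theta_n\) are consecutive simple zeros of \(f\), so
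the slopes \(f'(\theta_r)\) are also nonzero and alternate in sign.  The
products \(c_rf'(\theta_r)\) are therefore all positive or all negative.
However,
\begin{equation}\label{eq:cancel}
 \sum_{r=1}^n c_rf'(\theta_r)
 =d\sum_{r,s=1}^n c_rc_s
   \sin^{d-1}(\theta_r-\theta_s)\cos(\theta_r-\theta_s)=0,
\end{equation}
since \(d-1\) is odd and exchanging \(r\) with \(s\) reverses the sign
of the summand.  This is a contradiction.
\end{proof}

\section{Conclusion of the proof and the rank formula}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Reordering the nodes does not change the determinant, so assume
\(\lambda_1<\cdots<\lambda_n\).  Put
\(\theta_j=\arctan\lambda_j\in(-\pi/2,\pi/2)\).  Then
\[
 \sin(\theta_r-\theta_s)=\cos\theta_r\,(\lambda_r-\lambda_s)\cos\theta_s ,
\]
so \(\Mat S_d=\Mat D\Mat A_d\Mat D\) with
\(\Mat D=\diag(\cos^d\theta_1,\ldots,\cos^d\theta_n)\).
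Proposition~\ref{prop:sine} gives \(\det\Mat S_d\ne0\), and hence
\(\det\Mat A_d\ne0\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The matrix \(\Mat A_0\) has rank one.  Let \(1\le d\le n-1\).  Each
column of \(\Mat A_d\) lists the values at the nodes of a polynomial of
degree \(d\), so the rank is at most \(d+1\).  Equality holds because
Theorem~\ref{thm:main} applies to the leading principal submatrix of
order \(d+1\).

Let \(d\ge n\).  The theorem gives rank \(n\) unless \(n\) and \(d\) are
both odd.  In that case \(\Mat A_d\) is skew-symmetric of odd order, and
so is singular, while the theorem applies to its leading principal
submatrix of order \(n-1\).
\end{proof}

\section*{Declaration on the use of AI}

This note was written by an AI system.  Its proofs have not been checked
in a proof assistant.  The descriptions of \cite{Colombo} and \cite{DGM}
follow the accounts in \cite{LTWL,Ma}, and that of \cite{Sylvester}
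follows \cite{Reznick}.

\end{document}
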